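# The Optimal Approximation Factor for Triangular Stability Maximization Is Θ(k²) under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Triangular stability maximization (TSM) asks for $k$ seed users whose cascade covers triangles of the largest expected total score. It is known to be NP-hard, and its existing algorithms have only data-dependent guarantees. In this paper, we determine its worst-case approximability in terms of the budget. A greedy algorithm achieves a factor of $O(k^2)$ in polynomial time. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), no algorithm achieves $o(k^2)$, even in time $f(k)\cdot\mathrm{poly}(n)$ for an arbitrary $f$. The lower bound holds for both the independent cascade and the linear threshold model, on undirected networks with the standard inverse-degree probabilities. Under randomized ETH alone, polynomial time cannot achieve $k^2/(\log\log k)^C$ for some constant $C$.

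These bounds follow from a reduction from gap-3SAT to graphs that either contain a $k$-clique or have only $O(k)$ edges and $O(k)$ triangles on every $k$ vertices. The reduction also shows that, under randomized Gap-ETH, Densest $k$-Subgraph has no fixed-parameter $o(k)$-approximation. To our knowledge, this tight bound was previously known only under an average-case hypothesis, while Gap-ETH was known to exclude only the factor $k^{o(1)}$.

## 1 INTRODUCTION

Influence maximization (IM) selects $k$ seeds to maximize the expected number of influenced users, and a greedy algorithm approximates it within a constant factor [11]. A growing line of work rewards the *structure* of the influenced subgraph instead, counting its edges [20], groups [18, 21] or triangles [9]. Hu, Zheng and Lian [9] introduced TSM because influenced users who form triangles are less likely to abandon an opinion when some of them defect.

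These objectives are not submodular. The usual remedy is Sandwich Approximation [14], which optimizes a submodular lower bound and a submodular upper bound. Its guarantee depends on how close the bounds happen to be. This leaves the basic question open: *what can an efficient algorithm guarantee on every network?*

### 1.1 Motivating Examples

**The sandwich guarantee can vanish.** Take a $k$-clique together with $k$ disjoint windmills, each made of $k^2$ triangles that share only a center. Let all propagation probabilities be zero. The lower bound of [9] counts triangles activated by a single seed, so it is identically zero. The upper bound credits each node with a third of its triangles, so it selects the $k$ centers, which span no triangle. The data-dependent guarantee is therefore zero, although the clique has score $\binom k3$.

**A simple guarantee exists.** An influenced triangle needs at most three seeds. Among the $\binom k3$ triples of an optimal solution, one therefore accounts for an $\Omega(k^{-3})$ share of its value. Adding the best triple $\lfloor k/3\rfloor$ times recovers an $\Omega(k^{-2})$ share. This argument uses almost nothing about the network, so one might expect to improve it. We show that, under Gap-ETH, only its constant can be improved.

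### 1.2 Challenges and Our Contributions

Without propagation, TSM asks for $k$ vertices spanning the most triangles. It is thus the triangle version of Densest $k$-Subgraph (DkS). A tight lower bound must separate graphs with a $k$-clique from graphs in which every $k$ vertices span only $O(k)$ triangles.

The strongest known reductions from worst-case hypotheses [15, 2] produce graphs with few or no copies of $K_{t,t}$, and then apply the Kővári–Sós–Turán theorem [12]. A $K_{t,t}$-free graph on $k$ vertices can still have $k^{2-O(1/t)}$ edges, and $t$ grows with the exponent of the running time to be excluded. This route therefore stops at $k^{o(1)}$. We need to exclude *every* small subgraph of large minimum degree, including those of high girth. Table 1 compares the resulting bounds.

**Table 1: Approximation factors excluded for DkS**

| Source | Hypothesis | Running time | Excluded factor |
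|---|---|---|---|
| Manurangsi [15] | ETH | polynomial | $n^{1/(\log\log n)^{c}}$ |
| Chalermsook et al. [2] | randomized Gap-ETH | $f(k)\,\mathrm{poly}(n)$ | $k^{o(1)}$ |
| Manurangsi, Rubinstein, Schramm [17] | Strongish Planted Clique (average-case) | $f(k)\,\mathrm{poly}(n)$ | $o(k)$ |
| This paper | randomized Gap-ETH | $f(k)\,\mathrm{poly}(n)$ | $o(k)$ |
| This paper | randomized ETH | polynomial | $k/(\log\log k)^{C}$ |

Our contributions are as follows. All hypotheses are the randomized versions stated in Section 2.1.

- We give a reduction from gap-3SAT whose unsatisfiable instances have no small subgraph of minimum degree $d$. The constant $d$ does not depend on $k$ (Theorem 2).
- We show that TSM has an $O(k^2)$-approximation and, under Gap-ETH, no $o(k^2)$-approximation in time $f(k)\,\mathrm{poly}(n)$. For $r$-cliques the threshold is $k^{r-1}$ (Theorems 1 and 3, Corollary 1). Under ETH we prove the polynomial-time bound up to a power of $\log\log k$ (Theorem 4).
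- We determine the value of extra seeds. For TSM, $O(k^3)$ seeds recover a constant fraction of the $k$-seed optimum. Under Gap-ETH, $o(k^3)$ seeds do not (Corollary 1).
- Under Gap-ETH, we obtain the tight $o(k)$ lower bound for DkS and for 2-CSPs with $k$ variables (Corollary 2). We also obtain the optimal exponent of $k$ for every fixed monotone group reward (Theorem 5).

## 2 PROBLEM DEFINITION

### 2.1 Preliminaries

*2.1.1 Diffusion Models.* A network is a directed graph $G=(V,E)$ with $n$ nodes and edge probabilities $p(u,v)$. We use the live-edge form of the two classical models [11].

- Under *independent cascade* (IC), each edge $(u,v)$ is live independently with probability $p(u,v)$.
- Under *linear threshold* (LT), each node $v$ independently selects at most one live incoming edge, choosing $(u,v)$ with probability $p(u,v)$.

The influenced set $I(S)$ consists of the nodes reachable from $S$ along live edges. An undirected network has both orientations of every edge. The *inverse-degree* setting, used in the experiments of [9], is $p(u,v)=1/\text{in-degree}(v)$.

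*2.1.2 Complexity Hypotheses.* A clause of a 3-CNF formula has one, two or three literals on distinct variables. A formula with $N$ variables is *$\varepsilon$-far* if every assignment falsifies at least $\varepsilon N$ clauses. Randomized algorithms succeed with probability at least $2/3$.

**Gap-ETH** [5, 16, 2]. There are constants $\delta,\varepsilon>0$ and $\Delta$ such that no randomized $O(2^{\delta N})$-time algorithm distinguishes satisfiable from $\varepsilon$-far 3-CNF formulas with $N$ variables, each occurring in at most $\Delta$ clauses.

The usual statement allows $O(N)$ clauses without bounding occurrences. The linear-size degree reduction of [19] gives the form above.

**ETH** [10]. No randomized algorithm decides 3SAT with $m$ clauses in time $2^{o(m)}$.

### 2.2 Problem Statement

**Definition 1.** *(Clique Influence Spread).* Fix $r\ge2$. Each $r$-clique $Q$ of the underlying undirected graph has a weight $\omega_Q\ge0$. The spread of a seed set $S$ is
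$$\Gamma(S)=\mathbb E\sum_Q\omega_Q\,\mathbf 1[Q\subseteq I(S)].$$

**Problem Statement 1.** (*$r$-Clique Influence Maximization*). Given a network and a budget $r\le k\le n$, find at most $k$ seeds maximizing $\Gamma$. We write $\mathrm{OPT}_k$ for the optimum. A *$\rho$-approximation* returns at most $k$ seeds with $\Gamma(S)\ge\mathrm{OPT}_k/\rho$.

The case $r=2$ is activity maximization [20], and $r=3$ is the general triangle IM problem of [9]. TSM is the case $r=3$ with the stability scores of [9] as weights. On an undirected network, every triangle has score 1.

**Definition 2.** *(Local Sparsity).* An undirected graph is *$(K,d)$-sparse* if every nonempty induced subgraph with at most $K$ vertices has a vertex of degree less than $d$.

**Lemma 1.** *In a $(K,d)$-sparse graph, any $K$ or fewer vertices span at most $Kd^{r-1}$ cliques of size $r$.*

*Proof.* Repeatedly delete a vertex of degree less than $d$ from the induced subgraph. Each deletion destroys at most $d^{r-1}$ cliques. □

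## 3 ALGORITHMIC FRAMEWORK

We first give the upper bound, an adaptation of the folklore greedy argument for DkS. It allows $K\ge k$ seeds and adds them in blocks of size $t$.

**Algorithm 1: Block Greedy**

1. Sample $\Theta(n^{4r})$ live graphs, and let $\hat\Gamma$ be the empirical spread.
2. Set $S\leftarrow\emptyset$.
3. Repeat $\lfloor K/t\rfloor$ times: add to $S$ a set $T$ of at most $t$ nodes that maximizes $\hat\Gamma(S\cup T)$.
4. Return $S$.

**Theorem 1.** *Fix $r\ge 2$ and let $r\le t\le k\le K\le n$. Under IC or LT, Algorithm 1 runs in time $n^{t+O(1)}$ and, with probability at least $2/3$, returns at most $K$ seeds with*
$$\Gamma(S)\ \ge\ \frac1{8r^r}\min\Big\{1,\frac{Kt^{r-1}}{k^r}\Big\}\,\mathrm{OPT}_k .$$

*Proof.* Let $S^*$ be an optimal set of size $k$. Consider a sampled live graph and a clique that is influenced by $S^*$ but not by the current $S$. The clique is influenced by some subset of $S^*$ of size at most $r$. A uniformly random $t$-subset of $S^*$ contains this subset with probability at least
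$$\prod_{i=0}^{r-1}\frac{t-i}{k-i}\ \ge\ \pi:=\Big(\frac t{rk}\Big)^r .$$
Each round therefore gains at least $\pi(\hat\Gamma(S^*)-\hat\Gamma(S))$. There are at least $K/(2t)$ rounds, and $1-e^{-x}\ge\frac12\min\{1,x\}$. Hence the output satisfies $\hat\Gamma(S)\ge\gamma\hat\Gamma(S^*)$, where
$$\gamma=\frac1{4r^r}\min\Big\{1,\frac{Kt^{r-1}}{k^r}\Big\}\ge\frac1{4r^rn^{r-1}}.$$

Let $\omega$ be the largest clique weight, so $\mathrm{OPT}_k\ge\omega$. The value of each sample lies in $[0,n^r\omega]$. By Hoeffding's inequality and a union bound over all $2^n$ sets, with probability at least $2/3$ we have $|\hat\Gamma-\Gamma|\le\eta:=\omega/(16r^rn^{r-1})$ everywhere. Since $\eta\le\gamma\,\mathrm{OPT}_k/4$, we obtain $\Gamma(S)\ge\gamma\,\mathrm{OPT}_k-2\eta\ge\gamma\,\mathrm{OPT}_k/2$. □

## 4 REDUCTION DETAILS

This section proves the main technical result. It needs no complexity hypothesis.

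**Theorem 2.** *Fix $\varepsilon>0$ and $\Delta$. There are constants $C,d_0$ and a randomized algorithm with the following behavior. Its input is a 3-CNF formula $F$ with $N$ variables, each in at most $\Delta$ clauses, and integers $d\ge d_0$ and $3\le K\le e^{N/d^2}$. In time $\mathrm{poly}(N,M)$ it outputs a graph $H$ with $M$ vertices, where*
$$K\le M\le\exp\big(CN\sqrt{\ln d/d}\,\big).$$
*With probability at least $0.95$:*

*(a) if $F$ is satisfiable, then $H$ contains a $K$-clique;*

*(b) if $F$ is $\varepsilon$-far, then $H$ is $(K,d)$-sparse.*

The vertices of $H$ are random partial assignments. This graph is a product-measure version of Manurangsi's graph [15], subsampled as in Chalermsook et al. [2], and Lemma 2 below is a weighted form of Manurangsi's counting estimate.

The new step is the soundness analysis. We show that any $j$ sampled vertices cover almost $N$ literals, with an error that decays as $1/j$. We then expose a hypothetical dense subgraph one vertex at a time. Vertices with few earlier neighbors are easy to find, but most vertices have many earlier neighbors and are exponentially unlikely to exist. The second effect outweighs the first, whatever the shape of the subgraph.

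### 4.1 Sampling Partial Assignments

Set
$$\lambda=\frac{\varepsilon}{3\Delta},\qquad\theta=\frac{3+2\ln d}{d},$$
and choose a power of two $q$ with $2\theta\le\lambda q^2\le8\theta$. We take $d_0\ge6$ large enough that $q\le1/2$.

We identify a partial assignment $\alpha$ with the set of literals it makes true.

**Definition 3.** *(Compatibility).* Partial assignments $\alpha$ and $\beta$ are *compatible* if $\alpha\cup\beta$ contains no pair of opposite literals and does not make all the literals of any clause false.

Give $\alpha$ the weight $w(\alpha)=q^{|\alpha|}(1-q)^{N-|\alpha|}$. The total weight is $Z=(1+q)^N$. The distribution $w/Z$ treats the variables independently, so it is easy to sample.

**Algorithm 2: Construction of $H$**

1. Set $M\leftarrow\lceil20KZ\rceil$.
2. Draw $\alpha_1,\dots,\alpha_M$ independently from $w/Z$.
3. Let $H$ have vertex set $[M]$, and join $i\ne j$ whenever $\alpha_i$ and $\alpha_j$ are compatible.

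Write $\kappa=M/Z$. Since $K\ge3$,
$$20K\le\kappa\le21K\le K^4. \tag{1}$$
Hence $M\le\exp(4N/d^2+qN)$, which gives the size bound in Theorem 2.

Let $B$ be any set of literals, possibly containing opposite pairs. Define its *deficiency* as
$$D(B)=q\,(N-|B|).$$
If $B$ contains $b_x\in\{0,1,2\}$ literals of the variable $x$, then
$$\sum_{\alpha\subseteq B}w(\alpha)=\prod_x\big(1+q(b_x-1)\big)\le e^{-D(B)}. \tag{2}$$
When $B$ is a total assignment, this sum equals 1.

### 4.2 Common Neighbors and Literal Coverage

**Lemma 2.** *Suppose $F$ is $\varepsilon$-far. Let $\mathcal J$ be a possibly empty collection of partial assignments, with union $B$. The partial assignments that are compatible with every member of $\mathcal J$ have total weight at most $\exp(D(B)-2\theta N)$.*

*Proof.* Let $V_i$ be the set of variables with exactly $i$ literals in $B$, and put $u=|V_0|+|V_2|$. Then $D(B)=q(|V_0|-|V_2|)$. Let $\tau$ be a total assignment that agrees with $B$ on $V_1$.

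The assignment $\tau$ falsifies at least $\varepsilon N$ clauses. At most $\Delta u$ of them contain a variable outside $V_1$. A clause shares a variable with at most $3\Delta$ clauses, counting itself. Greedy selection therefore gives a family $\mathcal C$ of variable-disjoint falsified clauses inside $V_1$, with
$$|\mathcal C|\ge\frac{\varepsilon N-\Delta u}{3\Delta}=\lambda N-\frac u3 .$$
Mark two variables in each clause of $\mathcal C$, or its only variable if it has just one.

Let $\alpha$ be compatible with every member of $\mathcal J$. Then $\alpha$ assigns no variable of $V_2$, and it agrees with $\tau$ wherever it assigns a variable of $V_1$.

Moreover, $\alpha$ cannot assign all the marked variables of a clause in $\mathcal C$. To see this, note that the clause has at most one unmarked variable. If there is one, some $\beta\in\mathcal J$ gives it its $\tau$-value. Otherwise take any $\beta\in\mathcal J$, which exists because $V_1\neq\emptyset$. In both cases $\alpha\cup\beta$ would falsify the clause.

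These restrictions factor over the variables of $V_0\cup V_2$ and the disjoint clauses of $\mathcal C$. The total weight is thus at most
$$(1+q)^{|V_0|}\,(1-q)^{|V_2|}\,(1-q^2)^{|\mathcal C|}.$$
For $q\le1/2$ we have $\ln(1+q)\le q-q^2/3$ and $\ln(1-q)\le-q-q^2/3$. The logarithm of the total weight is therefore at most
$$D(B)-\frac{q^2u}{3}-q^2\Big(\lambda N-\frac u3\Big)=D(B)-\lambda q^2N\le D(B)-2\theta N .\qquad\square$$

Lemma 2 is useful only when the deficiency is small. The next lemma bounds it for all sets of sampled vertices at once. For $J\subseteq[M]$, write $B_J=\bigcup_{j\in J}\alpha_j$. Define
$$c(0)=N,\qquad c(j)=2N/j\quad(j\ge1).$$

**Lemma 3.** *With probability at least $0.99$, every $J\subseteq[M]$ satisfies*
$$D(B_J)\le\ln\kappa+c(|J|). \tag{3}$$

*Proof.* The empty set satisfies (3), since $D(\emptyset)=qN$.

For each literal set $B$ with $D(B)>\ln\kappa$, let $j(B)$ be the least positive integer $j$ such that $D(B)>\ln\kappa+2N/j$. By (2), the probability that at least $j(B)$ samples are contained in $B$ is at most
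$$\big(Me^{-D(B)}/Z\big)^{j(B)}=\big(\kappa e^{-D(B)}\big)^{j(B)}<e^{-2N}.$$
If a nonempty $J$ violates (3), then $|J|\ge j(B_J)$, so this event occurs for $B=B_J$. There are $4^N$ literal sets. The failure probability is thus at most $(4/e^2)^N$, which is below $0.01$ because $N\ge d^2\ln3>36$. □

### 4.3 Excluding All Small Dense Subgraphs

**Lemma 4.** *Every graph with $h$ vertices and minimum degree at least $d$ has an ordering $v_1,\dots,v_h$ and sets $J_1,\dots,J_h$ such that $J_a$ consists of at most $d$ earlier neighbors of $v_a$, and*
$$\sum_{a=1}^h c(|J_a|)\le h\theta N. \tag{4}$$

*Proof.* Designate exactly $d$ neighbors of each vertex, and order the vertices uniformly at random. Let $J_a$ be the set of designated neighbors of $v_a$ that precede it. For each fixed vertex, the size of this set is uniform on $\{0,\dots,d\}$. Its expected contribution to the sum is therefore
$$\frac{N}{d+1}\Big(1+\sum_{j=1}^d\frac2j\Big)\le\frac{(3+2\ln d)N}{d}=\theta N .$$
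Some ordering does at least as well as the expectation. □

*Proof of Theorem 2.* **(a)** Let $\tau$ satisfy $F$. The samples contained in $\tau$ are pairwise compatible. By (2), their number is binomial with mean $\kappa\ge20K\ge60$. By Chebyshev's inequality, it is less than $K$ with probability at most $\kappa/(0.95\kappa)^2<0.02$.

**(b)** A *pattern* of length $h\le K$ consists of distinct indices $i_1,\dots,i_h\in[M]$ and sets $J_a\subseteq\{i_1,\dots,i_{a-1}\}$ of size at most $d$ that satisfy (4). Patterns are defined without reference to the samples. For fixed indices, each $J_a$ has at most $K^d$ choices. There are thus at most $(MK^d)^h$ patterns of length $h$.

Say that a pattern *occurs* if, for every $a$,

1. $J_a$ satisfies (3), and
2. $\alpha_{i_a}$ is compatible with $\alpha_j$ for all $j\in J_a$.

Fix a pattern and reveal $\alpha_{i_1},\dots,\alpha_{i_h}$ in order. The first condition at step $a$ is determined by the earlier samples, and $\alpha_{i_a}$ is independent of those samples. If the first condition holds, Lemma 2 bounds the conditional probability of the second by
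$$\frac{\kappa}{Z}\exp\big(c(|J_a|)-2\theta N\big).$$
Multiplying over $a$ and using (4), the pattern occurs with probability at most $(\kappa e^{-\theta N}/Z)^h$. Hence
$$\Pr[\text{some pattern occurs}]\le\sum_{h\ge1}\big(\kappa^2K^de^{-\theta N}\big)^h .$$
The assumption on $K$ gives $\theta N\ge3N/d\ge3d\ln K$. By (1), the base of this series is at most $K^{8-2d}\le3^{-4}$, so the sum is at most $1/80$.

With probability at least $0.95$, then, no pattern occurs and the conclusion of Lemma 3 holds. Suppose that $H$ nevertheless had a subgraph with at most $K$ vertices and minimum degree at least $d$. Lemma 4 would turn it into a pattern. The first condition would hold by Lemma 3, and the second by adjacency, so the pattern would occur. This contradiction shows that $H$ is $(K,d)$-sparse. □

## 5 HARDNESS RESULTS

### 5.1 Results Under IC and LT Models

Given $H$, attach $M^{r+2}$ new leaves to each vertex and use inverse-degree probabilities. Call this undirected network $G_H$. Give weight 1 to every $r$-clique of $H$. For $r\ge3$ these are all the $r$-cliques of $G_H$, so for $r=3$ we have an instance of TSM. For $r=2$, give the new edges weight 0.

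Let $\mathrm{cl}(S)$ be the number of $r$-cliques of $H$ contained in $S$.

**Lemma 5.** *Under IC or LT, every set $S$ of at most $M$ nodes of $G_H$ satisfies $\mathrm{cl}(S)\le\Gamma(S)\le\mathrm{cl}(S)+1$.*

*Proof.* The first inequality holds because seeds are influenced.

For the second, suppose that a non-seed vertex of $H$ is influenced. Take a simple live path from a seed to it, and let $v$ be the first non-seed vertex of $H$ on the path. The predecessor of $v$ is either a vertex of $H$, and hence a seed, or a leaf of $v$. Such a leaf can precede $v$ only as the start of the path, so it too is a seed. Thus some edge from $S$ into $H$ is live.

There are at most $M^2$ such edges. In either model, each is live with probability at most $M^{-(r+2)}$. So a non-seed vertex of $H$ is influenced with probability at most $M^{-r}$, and the total clique weight is at most $M^r$. □

**Theorem 3.** *Assume Gap-ETH and fix $r\ge2$. There are constants $\beta>0$ and $d_1$ such that the following holds for every fixed $d\ge d_1$. Let $k=k(n)$ and $K=K(n)$ be computable in time $\mathrm{polylog}(n)$, with $\max\{3,r\}\le k\le K\le n^{1/d^2}$ for large $n$. Then no randomized algorithm running in time $O\big(n^{\beta\sqrt{d/\ln d}}\big)$ returns at most $K$ seeds with*
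$$\Gamma(S)\ \ge\ 3r^r\,\frac{Kd^{r-1}}{k^r}\,\mathrm{OPT}_k. \tag{5}$$
*This holds under both IC and LT, in each of the following settings:*

- *undirected networks with inverse-degree probabilities, with unit weights if $r\ge3$ and 0/1 weights if $r=2$;*
- *undirected networks with all probabilities zero and unit weights.*

*Proof.* Let $F$ be a Gap-ETH instance with $N$ variables, and put $\xi=\sqrt{\ln d/d}$. By Theorem 2, there is a constant $C_1$, independent of $d$ and $K$, such that $G_H$ has at most $e^{C_1\xi N}$ nodes. Choose an integer $n$ between $e^{C_1\xi N}$ and $e^{2C_1\xi N}$. For large $d$ we have $n\le e^N$, so $K(n)\le e^{N/d^2}$ and Theorem 2 applies.

Build $H$ and $G_H$, and pad $G_H$ to $n$ nodes with isolated nodes. In the second setting, use $H$ itself in place of $G_H$. Run the supposed algorithm three times. Accept if some output $S$ has at most $K$ nodes and $\mathrm{cl}(S)>Kd^{r-1}$.

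If $H$ is $(K,d)$-sparse, Lemma 1 shows that we reject. If $H$ has a $K$-clique, then $\mathrm{OPT}_k\ge\binom kr\ge(k/r)^r$. By Lemma 5, an output satisfying (5) then has
$$\mathrm{cl}(S)\ge3Kd^{r-1}-1>Kd^{r-1},$$
so we accept. The error probability is at most $0.05+1/27<1/3$.

The three runs take time $O(e^{2\beta C_1N})$. All other steps take time $\mathrm{poly}(N)\,e^{O(\xi N)}$. For small $\beta$ and large $d$, the total is $O(2^{\delta N})$, contradicting Gap-ETH. □

**Corollary 1.** *Assume Gap-ETH, fix $r\ge2$, and let $f$ be any function. In the settings of Theorem 3, no randomized $f(k)\,n^{O(1)}$-time algorithm*

*(a) is an $o(k^{r-1})$-approximation, or*

*(b) obtains a constant fraction of $\mathrm{OPT}_k$ using $o(k^r)$ seeds.*

*By Theorem 1, the factor $O(k^{r-1})$ in (a) and $O(k^r)$ seeds in (b) are achievable in polynomial time.*

*Proof.* Suppose the running time is $f(k)n^c$. Fix $d\ge d_1$ with $\beta\sqrt{d/\ln d}\ge c$. Then fix a constant $k$ so large that the guarantee of the algorithm implies (5). In (a) take $K=k$. In (b) take $K$ to be the larger of $k$ and the number of seeds allowed. Since $f(k)$ is now a constant, this contradicts Theorem 3. □

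For $r=3$, Corollary 1 gives the claimed thresholds $k^2$ and $k^3$ for TSM.

**Corollary 2.** *Assume Gap-ETH, and let $f$ be any function. Neither DkS nor Max 2-CSP with $k$ variables has a randomized $o(k)$-approximation in time $f(k)\,\mathrm{poly}(\text{input size})$.*

*Proof.* DkS is the case $r=2$ with zero probabilities and unit weights.

For 2-CSP, apply Theorem 2 with $K=k^2$, and color the vertices of $H$ independently and uniformly with $k$ colors. Variable $i$ ranges over color class $i$ and one dummy value. Each pair of variables is constrained to take adjacent vertices.

A $K$-clique receives all colors with probability at least $1-ke^{-k}$, and then all $\binom k2$ constraints can be satisfied. If $H$ is $(K,d)$-sparse, at most $kd$ constraints can be satisfied, by Lemma 1. Choosing first $d$ and then $k$ as in Corollary 1 contradicts Gap-ETH. □

### 5.2 Results Under ETH

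We use Dinur's PCP theorem [4], combined with degree reduction [19], in the following form. There are constants $a,\varepsilon>0$ and $\Delta$, and a polynomial-time map from 3SAT instances with $m$ clauses to 3-CNF formulas with $N\le m(\ln m)^a$ variables, each in at most $\Delta$ clauses. Satisfiable instances map to satisfiable formulas, and unsatisfiable instances map to $\varepsilon$-far formulas. Taking disjoint copies, we may assume $N\ge m$.

**Theorem 4.** *Assume ETH and fix $r\ge2$. There is a constant $C_2$ such that, in the settings of Theorem 3, no randomized polynomial-time algorithm is a $k^{r-1}/(\ln\ln k)^{C_2}$-approximation for all large $k$.*

*Proof.* Apply Theorem 2 to the formula above, with
$$d=\lceil(\ln N)^{2a+2}\rceil,\qquad k=K=2^{\lfloor N/d^2\rfloor}.$$
Then $N\sqrt{\ln d/d}=o(m)$, so $G_H$ has $2^{o(m)}$ nodes. Also $\ln\ln k=(1-o(1))\ln N$. With $C_2=(2a+2)(r-1)+1$, we get $(\ln\ln k)^{C_2}\ge3r^rd^{r-1}$ for large $m$. The supposed algorithm therefore satisfies (5), and the test in the proof of Theorem 3 decides 3SAT in time $2^{o(m)}$. □

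### 5.3 Other Measures of Stability

A different local score might seem to offer a way around these bounds. Fix a monotone function $\psi:2^{[r]}\to[0,1]$ with $\psi(\emptyset)=0$ that is not identically zero. In *$\psi$-IM*, the input lists weighted $r$-tuples of nodes, called groups. A group earns its weight times $\psi$ of its set of influenced positions, and $\Gamma$ is the expected total.

The *width* $s$ of $\psi$ is the largest size of an inclusion-minimal set with positive value. For example, a reward for influencing at least $s$ members has width $s$.

**Theorem 5.** *Under IC or LT, $\psi$-IM with $k\ge s$ has a randomized polynomial-time $O(k^{s-1})$-approximation. If $s\ge2$ and Gap-ETH holds, it has no randomized $o(k^{s-1})$-approximation in time $f(k)\,n^{O(1)}$.*

*Proof.* Replacing $\psi$ by $\mathbf 1[\psi>0]$ changes the objective by at most a constant factor. A rewarded group then has a witness of at most $s$ seeds, the optimum is at least the largest weight, and there are at most $n^r$ distinct groups. The proof of Theorem 1 uses only these facts. With witness size $s$, $t=s$ and $K=k$, it gives the upper bound.

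For the lower bound, let $A$ be a minimal positive set of size $s$. Start from the vertices of $H$, without its edges. For each $s$-clique $Q$ of $H$, create a unit-weight group of $r$ new nodes. Match the vertices of $Q$ to the positions in $A$ by directed edges of probability 1. All in-degrees are at most one, so IC and LT coincide on this network.

At most $k$ groups contain a seed. By the minimality of $A$, any other group earns $\psi(A)$ if its whole clique is seeded, and nothing otherwise. Writing $\mathrm{cl}$ for the count of $s$-cliques, we have
$$\psi(A)\,\mathrm{cl}(S)\le\Gamma(S)\le\psi(A)\,\mathrm{cl}(S)+k .$$
If $H$ has a $k$-clique, an $o(k^{s-1})$-approximation therefore returns $S$ with $\mathrm{cl}(S)>kd^{s-1}$ once $k$ is a large enough constant. This is impossible when $H$ is $(k,d)$-sparse. The network has at most $M+rM^s$ nodes, so choosing first $d$ and then $k$ contradicts Gap-ETH as before. □

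## 6 RELATED WORK

### 6.1 Influence Maximization

Kempe, Kleinberg and Tardos [11] established submodularity of the influence spread under IC and LT. Lu, Chen and Lakshmanan [14] introduced Sandwich Approximation, and Wang et al. [20] applied it to edge objectives. Group objectives were studied in [18, 21]. The use of DkS as a source of hardness for such objectives goes back to this literature [18, 20]. Hu, Zheng and Lian [9] proved that TSM is NP-hard and gave a sandwich algorithm based on reverse influence sampling. Our results show that, under Gap-ETH, no choice of sandwich bounds can give an efficient algorithm with worst-case factor $o(k^2)$.

### 6.2 Dense Subgraphs

DkS admits an $O(k)$-approximation and an $O(n^{1/4+\epsilon})$-approximation [1]. Whether a fixed-parameter algorithm can achieve $o(k)$ is raised in the survey [8]. Manurangsi [15] introduced the partial-assignment graph and bounded its number of bicliques. Chalermsook et al. [2] subsampled that graph to exclude the factor $k^{o(1)}$ under Gap-ETH. Our construction is theirs in a different parametrization. Lemmas 3 and 4 and the pattern count replace the biclique analysis.

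The closest result is that of Manurangsi, Rubinstein and Schramm [17]. They exclude the factor $o(k)$ assuming that planted cliques cannot be detected in time $n^{o(\log n)}$. They also rule out dense patterns by a union bound, but draw their independence from the edges of a random input graph. Here the formula is arbitrary, and all the independence comes from the sampled vertices.

Dinur and Manurangsi [6] proved $k^{1-o(1)}$ hardness for 2-CSPs under Gap-ETH. Their argument relies on choosing one value per variable, a constraint that DkS does not have. Recent preprints study constant-factor hardness of DkS [3] and the at-least-$k$ variant [13]. The latter also uses cliques as hyperedges, as we do in Theorem 5. Combining exhaustive search with greedy selection, as in Algorithm 1, is standard for dense subgraph problems; see, for example, [7].

## 7 CONCLUSION

Under randomized Gap-ETH, the best approximation factor for triangular stability maximization is of order $k^2$, in polynomial and in fixed-parameter time. The same reduction gives the tight fixed-parameter bound for Densest $k$-Subgraph under that hypothesis.

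Three limitations remain. The factor $O((k/d)^2)$ is achievable in time $n^{O(d)}$, whereas our lower bound on the time is $n^{\Omega(\sqrt{d/\log d})}$. The reduction covers budgets only up to a small power of $n$. Finally, the hard networks have very weak influence along triangle edges, so the results do not conflict with the good empirical performance reported in [9].
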